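# Transformers simulate parallel computation with one attention head per round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanford, Hsu, and Telgarsky showed that $R$ rounds of Massively Parallel Computation (MPC) with local memory $N^\delta$ can be simulated by a transformer of depth $R+1$ and embedding dimension $O(N^{4\delta}\log N)$. Later work reduced the dimension to $N^{\delta+\epsilon}$ at the cost of several layers per round. We show that this trade-off is unnecessary: depth $R+1$, one head, and dimension $N^\delta\,\mathrm{polylog}\,N$ suffice together. The dimension drops to $O(N^\delta)$ for protocols with near-linear total memory. Dimension $\Omega(N^\delta)$ is necessary, and no black-box simulation of sublinear dimension can save even one layer. We also remove the memory loss from the reverse simulation.

## 1 Introduction

A transformer alternates between computation within tokens and communication among them. The MPC model (Karloff et al., 2010) has the same structure, with machines in place of tokens. Sanford et al. (2024a) turned this resemblance into a pair of simulations, which carry parallel algorithms and conditional lower bounds over to transformers.

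The two models communicate differently. A machine with $s$ words of memory can send different messages to $s$ recipients. A token offers one value vector to everyone who attends to it. If that vector holds the machine's whole outbox, then a recipient sees a mixture of up to $s^2$ words, of which it wants only $s$. Earlier simulations handle this interference with a polynomially larger embedding or with additional layers. We show that one head can deliver an arbitrary round of messages in dimension nearly linear in $s$.

### 1.1 Our results

Consider protocols with $N$ input words, local memory $O(N^\delta)$, and total memory $O(N^{1+\gamma})$. As in Theorem 3.1 of Sanford et al. (2024a), let $0<\gamma<\delta<1$.

1. Every $R$-round protocol is computed by a single-head transformer of depth $R+1$ and dimension $N^\delta\,\mathrm{polylog}\,N$. If $\gamma<\delta/2$, dimension $O(N^\delta)$ suffices (Theorem 3.1).
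2. A transformer is computed by a protocol whose local memory is only a constant factor larger than the transformer's width (Theorem 3.6).
3. Every simulation needs dimension $\Omega(N^\delta)$ (Proposition 4.1). Every black-box simulation of dimension $o(N)$ needs depth $R+1$, even with polynomially many heads and blank tokens (Theorem 4.3).

The table compares the first result with earlier ones.

| | Depth | Embedding dimension | Heads |
|---|---|---|---|
| Sanford et al. (2024a) | $R+1$ | $O(N^{4\delta}\log N)$ | $O(\log\log N)$ |
| Sanford et al. (2024b) | $O_\epsilon(R)$ | $O(N^{\delta+\epsilon})$ | $1$ |
| Theorem 3.1, $\gamma<\delta$ | $R+1$ | $N^\delta\,\mathrm{polylog}\,N$ | $1$ |
| Theorem 3.1, $\gamma<\delta/2$ | $R+1$ | $O(N^\delta)$ | $1$ |

The earlier simulation of depth $R+1$ has sublinear dimension only for $\delta<1/4$. Ours has sublinear dimension for every $\delta<1$.

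### 1.2 Related work

From Sanford et al. (2024a) we take the transformer model, the representation of machines by tokens, and the ideas of grouping messages by length and hashing them repeatedly. Sanford et al. (2024b) first rewrite a protocol so that each machine has few partners, which multiplies the number of rounds. Liu et al. (2025) obtain depth $O(R)$ and dimension $O(N^{\delta+\epsilon})$ for an attention mechanism based on approximate nearest neighbors. They also give evidence that simulating softmax attention takes nearly $N^2$ machines when the machines are small and compute efficiently. Transformers with blank tokens have been characterized by circuit classes, up to constant factors in depth (Merrill and Sabharwal, 2025; Svete et al., 2026).

Our treatment of interference uses the sphere argument of Behrend (1946), which Ruzsa and Szemerédi (1978) applied to build graphs with many large induced matchings. Fischer et al. (2002) obtain matchings of linear size from short shifts inside a much larger box, and we use boxes of unequal sizes for the same reason. Birk et al. (1993) and Alon et al. (2012) use induced matchings to schedule fixed all-to-all traffic on shared channels. The new steps here are to treat an attention head as such a channel and to handle sparse traffic whose pattern and message lengths are unknown in advance. Our decoders use standard sparse recovery, through unique neighbors (see Berinde et al., 2008) or Reed–Solomon syndromes.

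The closest precedent for our depth lower bound is the random-oracle lower bound of Chung et al. (2020), which compares MPC rounds with sequential time up to polylogarithmic factors. Like them, we use unpredictable destinations and bound how much a small memory can know. That bound follows the pebbling method of Dwork et al. (2005). For explicit problems, unrestricted super-constant round lower bounds would imply new circuit lower bounds (Roughgarden et al., 2018).

## 2 Preliminaries

Throughout, $N$ is sufficiently large, $\log$ has base 2, and a word has $w=\Theta(\log N)$ bits. Functions have $N$ input words and at most $N$ output words.

### 2.1 Transformers

We use the model of Sanford et al. (2024a).

**Definition 2.1 (Transformer).** A transformer with $M\ge N$ tokens and embedding dimension $m$ keeps a state $X_u\in\mathbb R^m$ for each $u\in[M]$. On input $x$, token $u\le N$ starts at $(x_u,0,\dots,0)$. The other tokens are *blank* and start at zero. A *head* consists of maps $Q_u,K_u,V_u:\mathbb R^m\to\mathbb R^m$, and its output at $u$ is
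$$
\frac{\sum_{v=0}^M \exp\langle Q_u(X_u),K_v(X_v)\rangle\,V_v(X_v)}{\sum_{v=0}^M \exp\langle Q_u(X_u),K_v(X_v)\rangle}.
$$
Token $0$ is a start token with a constant key and value. Each of $L$ layers adds the outputs of its $H$ heads to the states. After the last layer, token $u$ outputs $\psi_u(X_u)$.

**Modeling assumptions.** The element-wise maps $Q_u,K_u,V_u,\psi_u$ are arbitrary. All coordinates of states, queries, keys, and values lie in the grid $2^{-p}\mathbb Z\cap[-2^p,2^p]$, where $p=\Theta(\log N)$. Each coordinate of a head's output is rounded to a grid point within $2^{-p}$ of its exact value. A transformer *computes* a function if its first tokens output that function's value under every such rounding. Unless stated otherwise, $M=N$ and attention is unmasked.

### 2.2 Massively Parallel Computation model

**Definition 2.2 (MPC protocol).** A deterministic protocol has $q$ machines with local memory $s$. Input word $\iota$ starts in the inbox of machine $\lceil\iota/s\rceil$. In round $r\in[R]$, machine $i$ applies an arbitrary function $\mathrm{Local}_{r,i}$ to its inbox. The result is an outbox of nonempty addressed messages. Its next inbox consists of the messages addressed to it, labeled by sender. Every inbox and outbox contains at most $s$ words, and a machine retains data by sending it to itself.

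Output word $\iota$ is read from the final inbox of machine $\lceil\iota/s\rceil$, whose words are listed in a fixed order and padded with zeros. A *$(\gamma,\delta)$-protocol* has $s=O(N^\delta)$ and $q=\Theta(N^{1+\gamma-\delta})$.

Our simulation works for any other rule for reading the final inboxes. In Section 3 we assume $1\le R\le N^{O(1)}$, which includes the regime of sublinear depth studied by Sanford et al. (2024a).

## 3 Sharper relations between transformers and MPC

### 3.1 Simulation of MPC protocols by single-head transformers

**Theorem 3.1.** *Fix $0<\gamma<\delta<1$. Every deterministic $R$-round $(\gamma,\delta)$-protocol is computed by a transformer with no blank tokens and*
$$
L=R+1,\qquad H=1,\qquad m=N^\delta(\log N)^{O(1/(\delta-\gamma))}.
$$
*If $\gamma<\delta/2$, then $m=O(N^\delta)$ suffices.*

**Theorem 3.1 proof overview.** Since $\gamma<\delta$, there are more tokens than machines, and we represent each machine by several identical copies. In one layer, each copy can send one vector and choose an integer weight for each recipient. Every machine learns the weighted sum of the vectors sent to it. This reduces routing to a coding problem.

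Fix a prime $P>\max(2^{w+1},qs)$ with $P\le N^{O(1)}$. Write everything that machine $j$ sends to machine $i$ in a round as a string $x_{ji}$ over $\mathbb F_P\setminus\{0\}$. Each symbol records one word and whether that word ends a message. Then
$$
\sum_i|x_{ji}|\le s\ \text{ for all } j,\qquad \sum_j|x_{ji}|\le s\ \text{ for all } i. \tag{1}
$$

**Definition 3.2 (Routing code).** In a *$(b,d)$-routing code*, each sender $j$ maps $(x_{ji})_{i\in[q]}$ to at most $b$ pairs $(\omega,y)\in\mathbb F_P^q\times\mathbb F_P^d$, where each $\omega$ has at most $s$ nonzero entries. Whenever (1) holds, a fixed decoder for receiver $i$ must recover $(x_{ji})_{j\in[q]}$ from
$$
Y_i=\sum_{(\omega,y)}\omega(i)\,y,
$$
where the sum ranges over the pairs of all senders.

The next three lemmas assume $q,s,M\le N^{O(1)}$.

**Lemma 3.3.** *Suppose that a $(b,d)$-routing code exists and that $M\ge Cqb\log^2N$ for a sufficiently large constant $C$. Then every $R$-round protocol is computed by a transformer on $M$ tokens with $L=R+1$, $H=1$, and $m=O(s+d+\log N)$.*

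**Lemma 3.4.** *For each fixed $\epsilon\in(0,1]$, there is a routing code with $b=s^\epsilon(\log N)^{O(1/\epsilon)}$ and $d=s(\log N)^{O(1/\epsilon)}$.*

Lemma 3.4 is the main step. We hash the sender to a lattice point $z$ and its recipients to lattice points $a$. Each pair serves recipients on one sphere centered at $z$. The message for $a$ is stored in coordinates indexed by the tangent hyperplane at $a$. A recipient reads only coordinates whose hyperplanes pass through its own point. A tangent hyperplane meets the sphere once, so the other recipients of the pair never read this message. Different senders give different normal vectors, which lets the recipient tell them apart.

With more copies, short messages can be carried by the weights themselves, and the logarithmic factors disappear.

**Lemma 3.5.** *There is a routing code with $b\le2\sqrt s$ and $d=2s$.*

Appendix A proves these lemmas and a more general form of Theorem 3.1.

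### 3.2 Simulation of transformers by MPC protocols of equal memory

Theorem 3.4 of Sanford et al. (2024a) simulates a transformer of width $mH=O(N^\delta)$ with local memory $O(N^{\delta'})$ for any $\delta'>\delta$. It uses $O(N^2)$ machines and $O(L/(\delta'-\delta))$ rounds. The next theorem permits $\delta'=\delta$, with a bounded number of rounds per layer.

**Theorem 3.6.** *Fix $0<\delta\le\delta'<1$ and $\mu\ge1$. Suppose that $f$ is computed by a transformer, possibly with fixed attention masks, that has depth $L$, width $mH=O(N^\delta)$, and $M=O(N^\mu)$ tokens. Then $f$ is computed by a protocol with*
$$
s=O(N^{\delta'}),\qquad q=O\big(N^{2(\mu+\delta-\delta')}\big),\qquad R=\Big\lceil\frac{\mu+\delta}{\delta'}\Big\rceil(L+1)+2.
$$

Without blank tokens, the number of machines is $O(N^{2-2(\delta'-\delta)})$.

**Theorem 3.6 proof overview.** The proof in Appendix B combines two standard tools. We tile the attention matrix, as in FlashAttention (Dao et al., 2022). We then add the contributions of the tiles by a reduce-scatter and an all-gather (Thakur et al., 2005). Splitting vectors into scalars keeps the branching factor large even if a machine can hold only a few token states.

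**Application: equivalence at equal width and memory.**

**Corollary 3.7.** *Fix $\delta\in(0,1)$. For a family of functions, the following are equivalent.*

1. *It is computed in $O(R)$ rounds by polynomially many machines with local memory $O(N^\delta)$.*
2. *It is computed by transformers with depth $O(R)$, width $mH=O(N^\delta)$, and polynomially many blank tokens.*
3. *Statement 2 holds with $H=1$.*

*Proof.* Lemmas 3.3 and 3.5 show that 1 implies 3. Statement 3 implies 2, and Theorem 3.6 shows that 2 implies 1. ∎

## 4 Optimality of the simulation

In this section, $s=\Theta(N^\delta)$ for a fixed $\delta\in(0,1)$. The proofs are in Appendix C.

### 4.1 Necessity of linear embedding dimension

A standard counting argument bounds the dimension of any simulation.

**Proposition 4.1.** *Suppose that every one-round protocol with local memory $s$ is computed by a transformer with parameters $M,L,H,m,p$. If $\log(LHM)=o(s)$, then $m=\Omega(s)$.*

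### 4.2 Necessity of one layer per round

Our simulation uses the local functions only by evaluating them. We prove an exact depth bound for simulations of this kind.

**Definition 4.2 (Black-box simulation).** Fix $N,q,s,R$. A *black-box simulation with $t\ge1$ queries* specifies $M,L,H,m,p$ and a deterministic procedure for each element-wise map. The procedure receives a token's state and makes at most $t$ adaptive queries $(r,i,I)\mapsto\mathrm{Local}_{r,i}(I)$. Its running time is unrestricted. For every protocol with the given parameters, the resulting transformer must compute that protocol.

The construction behind Theorem 3.1 is a black-box simulation with $t=1$.

**Theorem 4.3.** *Every black-box simulation with $m=o(N)$ and $R\log(2tHM)=o(s)$ has $L\ge R+1$.*

The hard protocols use only $\lfloor N/s\rfloor$ active machines, so the theorem applies for every $\gamma$. Suppose that $\gamma<\delta$, that $R=o(N^\delta/\log N)$, and that $t,H,M$ are polynomially bounded. Then the optimal black-box depth is exactly $R+1$ at every dimension between that of Theorem 3.1 and $o(N)$.

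**Theorem 4.3 proof overview.** Each machine treats its correct inbox as a password. Given the password, it sends random words to random machines. A token with $o(N)$ coordinates can discover only a small fraction of the passwords of a round. The corresponding outboxes reveal less than half of any password of the next round. The transformer therefore advances by at most one round per layer.

## 5 Conclusion and future work

One attention head can perform one round of MPC with a dimension close to the local memory. Two gaps remain. For $\delta/2\le\gamma<\delta$, our upper and lower bounds on the dimension differ by a polylogarithmic factor. A routing code with $b=s^\epsilon$ and $d=O(s)$ for every $\epsilon>0$ would close this gap. Also, our depth bound does not cover simulations that inspect the full description of the local functions.

## A Proofs from Section 3.1

We begin with a standard hashing fact. Let $\lambda=\lceil\log q\rceil+2=O(\log N)$.

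**Fact A.1.** *For every integer $K\ge1$, there are functions $h_1,\dots,h_\lambda:[q]\to[K]$ with the following properties.*

*(a) If $S\subseteq[q]$ and $1\le|S|\le K/16$, then some $h_\tau$ takes some value exactly once on $S$.*

*(b) Every $S\subseteq[q]$ can be partitioned into at most $\lambda(1+32|S|/K)$ parts, on each of which some $h_\tau$ is injective.*

*Proof.* Let $1\le|S|\le K/16$, and reveal a uniformly random function $h$ on $S$ one element at a time. Each element repeats an earlier value with conditional probability at most $1/16$. Hence
$$
\Pr\big[|h(S)|\le|S|/2\big]\le2^{|S|}\,16^{-|S|/2}=2^{-|S|}.
$$
Choose $\lambda$ such functions independently. Since $\sum_{k\ge1}q^k2^{-k\lambda}<1$, there is a choice for which every such $S$ has an index $\tau$ with $|h_\tau(S)|>|S|/2$. This gives (a).

For such an $S$, taking one representative of each value gives a subset of more than half its elements on which $h_\tau$ is injective. Repeating this on the remainder exhausts $S$ in at most $\log|S|+1\le\lambda$ steps. For an arbitrary $S$, first cut it into at most $1+32|S|/K$ chunks of size at most $\max(1,\lfloor K/16\rfloor)$. Every function is injective on a singleton, so (b) follows. ∎

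### A.1 Proof of Lemma 3.3

Take the functions of Fact A.1 with $K=\lceil s/\log N\rceil$. Call $\omega\in\{0,\dots,P-1\}^q$ *separated* if some $h_\tau$ is injective on its support. We first show that a head computes weighted sums.

**Lemma A.2.** *Let $m\ge3\lambda K$ and $\eta\ge N^{-O(1)}$. Give each token $u$ a fixed address $\alpha(u)\in[q]$. Suppose that the state of each token $v$ determines a separated $\omega_v$ and a vector $y_v\in\{0,\dots,P-1\}^m$. There is a head with $p=O(\log N)$ whose rounded output at every $u$ is within $\eta$, in each coordinate, of the integer vector $\sum_v\omega_v(\alpha(u))\,y_v$.*

*Proof.* Divide $3\lambda K$ coordinates into triples indexed by $(\tau,k)\in[\lambda]\times[K]$. The query of a token with address $\alpha$ has $(1,\alpha,\alpha^2)$ in each triple $(\tau,h_\tau(\alpha))$ and is zero elsewhere. A key can then be viewed as a table of quadratic polynomials $F_{\tau,k}$, and its inner product with this query is $\sum_\tau F_{\tau,h_\tau(\alpha)}(\alpha)$.

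Let $W\ge P$ and $\Lambda$ be positive integers. Token $v$ chooses $\tau$ such that $h_\tau$ is injective on the support of $\omega_v$. For each $i$ in that support, it sets
$$
F_{\tau,h_\tau(i)}(x)=\ln\frac{\omega_v(i)}W-\Lambda(x-i)^2,
$$
with the logarithm rounded down to the grid. The other polynomials with index $\tau$ are the constant $-\Lambda$, and those with other indices are zero. Its value is $Wy_v$. The start token has zero key and zero value.

Fix $u$, and let $E_v$ be the exponential of its score with $v$. If $\omega_v(\alpha(u))\ne0$, the score is the rounded logarithm. Otherwise the score is at most $-\Lambda$. Therefore
$$
|WE_v-\omega_v(\alpha(u))|\le\theta:=\max(P2^{-p},We^{-\Lambda}).
$$
The exact output of the head is
$$
\frac{\sum_{v\ge1}WE_vy_v}{1+\sum_{v\ge1}E_v}.
$$
Each coordinate of the numerator is within $MP\theta$ of the target. If $\theta\le1$, each such coordinate is at most $MP^2$, and $\sum_{v\ge1}E_v\le MP/W$. The total error, including rounding, is thus at most
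$$
MP\theta+M^2P^3/W+2^{-p}.
$$
Choose $W=N^{O(1)}$, then $\Lambda=O(\log N)$, and then $p=O(\log N)$, so that this is at most $\eta$ and all entries lie in the grid. ∎

*Proof of Lemma 3.3.* Reserve the first coordinate for the input, $\max(s,d)$ coordinates for a *work block*, and $d$ coordinates for an *output block*. Since $3\lambda K=O(s+\log N)$, dimension $O(s+d+\log N)$ suffices.

Every layer applies Lemma A.2 with $\eta=1/(4(R+1))$. Every element-wise map first rounds its argument to the nearest integer vector. By induction, each state stays within $1/4$ of the integer vector obtained by computing all the weighted sums exactly. The entries of that vector are at most $2^w+(R+1)MP^2=N^{O(1)}$. We may therefore treat the sums as exact.

Assign at least $\lfloor M/q\rfloor$ tokens to each machine as its *copies*, using all tokens. In layers $1,\dots,R$, the address of a token is its machine. We maintain the following invariant for $r\in[R]$: after layer $r$, all copies of machine $i$ have the same work block, and its residue modulo $P$ determines the inbox of $i$ in round $r$.

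*Layer 1.* Token $\iota\le N$ takes $\omega$ to be the indicator of machine $\lceil\iota/s\rceil$. Its vector $y$ contains its input word at position $\iota-s(\lceil\iota/s\rceil-1)$ of the work block. Blank tokens send the zero pair. This establishes the invariant.

*Layer $r+1$, for $r<R$.* Every copy of machine $j$ recovers the inbox and applies $\mathrm{Local}_{r,j}$. It encodes the outbox as at most $b$ pairs, with the vectors placed in the work block. It appends one erasing pair $(\mathbf 1_{\{j\}},-z\bmod P)$, where $z$ is its current work block.

Using Fact A.1(b), the copy splits the support of each pair into at most $\lambda(1+32\log N)$ separated parts, keeping the same vector $y$ for each part. All copies of $j$ obtain the same list of $O(b\log^2N)$ pairs. The $c$-th copy sends the $c$-th pair, or the zero pair if the list is shorter than $c$. The hypothesis on $M$ provides enough copies.

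Modulo $P$, the erasing pair cancels the old work block. The new work block of every copy of $i$ is therefore congruent to $Y_i$, which determines the next inbox.

*Layer $R+1$.* The copies encode the outboxes of round $R$ in the same way, but place the vectors in the output block and omit the erasing pair. In this layer, token $\iota\le N$ has address $\lceil\iota/s\rceil$. Its output block was zero, so it becomes congruent to $Y_{\lceil\iota/s\rceil}$. The map $\psi_\iota$ decodes this final inbox and returns output word $\iota$. ∎

### A.2 Proof of Lemma 3.4

*Proof.* For each power of two $\beta\le s$, we handle the strings with length in $[\beta,2\beta)$ using separate pairs and separate coordinates. There are $O(\log N)$ such classes, so it suffices to treat one. Pad its strings with zeros to length $2\beta$, and regard all other strings as zero vectors. Padding is reversible because symbols are nonzero. By (1), each machine sends and receives at most $\kappa=\lfloor s/\beta\rfloor$ nonzero vectors.

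**Parameters.** Let $K=32\kappa$, and let $D\ge1$ be the largest integer with $D^D\le K^\epsilon$. Set
$$
n=\lceil K^{1/D}\rceil,\qquad n'=\lceil n/D\rceil,\qquad \Delta=\{a-z:a\in[n']^D,\ z\in[n]^D\}.
$$
Since $K^{1/D}\ge D$, we have $n\le(1+1/D)K^{1/D}$. Also $n+n'-1\le(1+1/D)n$. It follows that
$$
n^D\ge K,\qquad (n')^D\ge K^{1-\epsilon},\qquad |\Delta|=(n+n'-1)^D\le e^2K. \tag{2}
$$
We have $D\le\log K$. Maximality of $D$ gives $K^\epsilon<(D+1)^{D+1}$, so $K^{1/D}<(D+1)^{2/\epsilon}$. Hence
$$
Dn^2=(\log N)^{O(1/\epsilon)}. \tag{3}
$$
Use Fact A.1 to choose functions $g_1,\dots,g_\lambda:[q]\to[n']^D$ for receivers and $h_1,\dots,h_\lambda:[q]\to[n]^D$ for senders. A vector $y$ consists of *slots* of $2\beta$ coordinates, indexed by
$$
(\rho,\tau,\nu,c)\in[\lambda]\times[\lambda]\times\Delta\times\{-Dn^2,\dots,Dn^2\}.
$$
By (2), (3), and $K\beta\le32s$, its dimension is $s(\log N)^{O(1/\epsilon)}$.

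**Encoding.** By Fact A.1(b) and (2), sender $j$ can partition its recipients into at most $\lambda(1+K^\epsilon)$ parts. For each part $A$, it fixes an index $\rho$ such that $g_\rho$ is injective on $A$. For each part, each $\tau\in[\lambda]$, and each $r\in\{0,\dots,Dn^2\}$, let
$$
G=\{i\in A:\|g_\rho(i)-h_\tau(j)\|_2^2=r\}.
$$
The sender forms a pair $(\mathbf 1_G,y)$. For each $i\in G$, the vector $y$ contains $x_{ji}$ in slot
$$
\big(\rho,\tau,\nu,\langle\nu,g_\rho(i)\rangle\big),\qquad\text{where }\nu=g_\rho(i)-h_\tau(j).
$$
These slots are distinct because $g_\rho$ is injective on $G$. All other slots are zero. The number of pairs is at most
$$
\lambda^2(1+K^\epsilon)(Dn^2+1)=s^\epsilon(\log N)^{O(1/\epsilon)}.
$$

**Absence of interference.** Fix a receiver $i$, indices $\rho,\tau$, and a point $z\in[n]^D$. Put $a=g_\rho(i)$ and $\nu=a-z$, and consider slot $(\rho,\tau,\nu,\langle\nu,a\rangle)$ of $Y_i$.

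Suppose that a pair $(\mathbf 1_G,y)$ of sender $j$ contributes to this slot. The pair must have indices $\rho,\tau$, and $i$ must belong to $G$. In addition, some $i'\in G$, with $a'=g_\rho(i')$, must satisfy
$$
a'-h_\tau(j)=\nu,\qquad\langle\nu,a'\rangle=\langle\nu,a\rangle.
$$
Both $a$ and $a'$ are at squared distance $r$ from $h_\tau(j)$. Therefore
$$
r=\|a-h_\tau(j)\|_2^2=\|(a-a')+\nu\|_2^2=\|a-a'\|_2^2+\|\nu\|_2^2=\|a-a'\|_2^2+r.
$$
Thus $a=a'$, which implies $i'=i$ and $h_\tau(j)=z$.

Conversely, suppose that $h_\tau(j)=z$ and that $j$ placed $i$ in a part with index $\rho$. Then exactly one pair of $j$ contributes to this slot, and it contributes $x_{ji}$. By adding the slots over $\rho$, the receiver obtains
$$
\sum_{j:\,h_\tau(j)=z}x_{ji}\qquad\text{for all }\tau\in[\lambda],\ z\in[n]^D. \tag{4}
$$

**Decoding.** Two distinct families $(x_{ji})_j$, each with at most $\kappa$ nonzero vectors, differ on a nonempty set of at most $2\kappa\le n^D/16$ senders. By Fact A.1(a), one of the sums in (4) involves exactly one of these senders. That sum differs between the two families. Hence (4) determines $(x_{ji})_j$. ∎

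### A.3 Proof of Lemma 3.5

*Proof.* Choose distinct elements $\xi_{j,k}\in\mathbb F_P$ for $(j,k)\in[q]\times[s]$, and put $\phi_{j,k}=(1,\xi_{j,k},\dots,\xi_{j,k}^{2s-1})$. Any $2s$ of these vectors are linearly independent. Write $x_{ji}[k]$ for the $k$-th symbol of $x_{ji}$, or zero if there is none.

Call a string *long* if it has more than $\sqrt s$ symbols. Sender $j$ has at most $\sqrt s$ long strings. For each of them, it forms the pair
$$
\Big(\mathbf 1_{\{i\}},\ \sum_kx_{ji}[k]\,\phi_{j,k}\Big).
$$
For each positive integer $k\le\sqrt s$, it also forms the pair $(\omega,\phi_{j,k})$, where $\omega(i)=0$ if $x_{ji}$ is long and $\omega(i)=x_{ji}[k]$ otherwise. This gives at most $2\sqrt s$ pairs, each with support of size at most $s$, and
$$
Y_i=\sum_{j,k}x_{ji}[k]\,\phi_{j,k}.
$$
By (1), at most $s$ coefficients in this sum are nonzero. Linear independence shows that $Y_i$ determines them. ∎

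### A.4 Proof of Theorem 3.1

**Theorem A.3 (Generalization of Theorem 3.1).** *Let $q,s,R,M\le N^{O(1)}$ with $M\ge N$, and fix $\epsilon\in(0,1)$. Every deterministic $R$-round protocol with $q$ machines and local memory $s$ is computed by a transformer on $M$ tokens with $L=R+1$, $H=1$, and*

*(a) $m=O(s+\log N)$, if $M\ge Cq\sqrt s\log^2N$ for a sufficiently large constant $C$;*

*(b) $m=s(\log N)^{O(1/\epsilon)}$, if $M\ge qN^\epsilon$;*

*(c) $m=O(sN^\epsilon)$, if $M\ge q$.*

*Proof.* Part (a) combines Lemmas 3.3 and 3.5.

For (b), choose $\epsilon'=\Omega(\epsilon)$ in $(0,1]$ such that $s^{\epsilon'}\le N^{\epsilon/2}$. Lemma 3.4 with parameter $\epsilon'$ gives a code with $b\log^2N=o(N^\epsilon)$. Lemma 3.3 then applies.

For (c), merge each group of $g=\lceil2N^{\epsilon/2}\rceil$ consecutive machines into one. Enlarge words by $O(\log N)$ bits to record their original sender, recipient, and message boundary. The merged protocol has $R$ rounds, local memory $gs$, and $\lceil q/g\rceil\le MN^{-\epsilon/2}$ machines. Part (b) with parameter $\epsilon/2$ gives $m=gs(\log N)^{O(1/\epsilon)}=O(sN^\epsilon)$. ∎

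For Theorem 3.1, take $M=N$ and apply (b) with $\epsilon=(\delta-\gamma)/2$. If $\gamma<\delta/2$, then $q\sqrt s\log^2N=O(N^{1+\gamma-\delta/2}\log^2N)=o(N)$, so (a) applies.

## B Proofs from Section 3.2

*Proof of Theorem 3.6.* Let $\sigma=\lceil N^{\delta'}\rceil$, $\chi=\mu+\delta-\delta'$, and $k=\lceil\chi/\delta'\rceil$. Divide the tokens into $n_0=O(N^\chi)$ blocks of at most $\lceil N^{\delta'-\delta}\rceil$ consecutive tokens. The states of one block occupy $O(\sigma)$ words.

Set $n_1=\dots=n_{k-1}=\sigma$ and $n_k=\lceil n_0/\sigma^{k-1}\rceil=O(\sigma)$. Add empty blocks until there are $n=n_1\cdots n_k$ of them. Then $n\le n_0+\sigma^{k-1}=O(N^\chi)$. We use $n^2$ machines indexed by pairs $(I,J)$ of blocks, together with the $O(N^{1-\delta'})$ machines that hold the input and output.

**Adding lists.** Suppose that $n$ machines, indexed by $[n_1]\times\dots\times[n_k]$, each hold a list of $O(\sigma)$ numbers. They can all obtain the sum of the lists in $k+1$ rounds.

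- In round 1, each machine cuts its list into $n_1$ nearly equal pieces. It sends piece $a$ to the machine whose index agrees with its own except that the first digit is $a$. Each recipient adds the pieces it gets.
- In round $l=2,\dots,k$, each machine sends its piece to all machines that agree with it outside digit $l$. Recipients again add. These rounds occur only if $n_1=\sigma$, in which case each piece has $O(1)$ entries.
- In round $k+1$, machines that agree outside the first digit exchange their completed pieces.

Every machine sends and receives $O(\sigma)$ words per round, including data it retains. With a fixed rounding rule for the additions, all machines obtain identical results.

**Simulating a layer.** We maintain that machine $(I,J)$ knows the states of blocks $I$ and $J$. Shift every value coordinate by $2^{p+1}$ to make it positive, and undo the shift after normalization. The output of one head at one token is then determined by $m+1$ sums of nonnegative terms: the denominator and the coordinates of the numerator. Masked terms are zero, and the start token is counted with the first block.

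Machine $(I,J)$ lists the contributions of keys in $J$ to the sums of tokens in $I$. This list has $O(N^{\delta'-\delta}mH)=O(\sigma)$ entries, and the machines add these lists along row $I$. In parallel, machine $(I,J)$ lists the contributions of keys in $I$ to tokens in $J$, and these lists are added along column $J$. Row $J$ and column $J$ perform the same computation on the same lists. All machines holding a block therefore obtain the same updated states.

**Precision analysis.** Represent each partial sum by its logarithm, rounded to a multiple of $2^{-p'}$, with a special symbol for a zero sum. These logarithms are polynomially bounded. Log-sum-exp is 1-Lipschitz in the maximum norm, so each final logarithm has error at most $(k+1)2^{-p'}$. The shifted outputs are at most $3\cdot2^p$. Taking $p'=2p+O(1)$ therefore determines each head output within $2^{-p-1}$. Rounding to the nearest grid point gives a rounding allowed in Section 2.1.

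**Input and output.** One round moves the input of block $I$ to machine $(I,I)$. One exact addition of lists, with all other lists zero, spreads it along row $I$ and column $I$. After $L$ layers, the diagonal machines apply the output maps and deliver the results in one round. The total is $(k+1)(L+1)+2$ rounds, and $k+1=\lceil(\mu+\delta)/\delta'\rceil$. ∎

## C Proofs from Section 4

A token's state is described by $B=m(2p+2)$ bits. A transformer has at most $G=(3LH+1)(M+1)$ element-wise maps, counting positions separately.

### C.1 Proof of Proposition 4.1

*Proof.* In one round, machine 1 can compute any Boolean function of its $s$ input words. There are $2^{2^{sw}}$ such functions. Each element-wise map has a table of at most $B2^B$ bits, so there are at most $2^{GB2^B}$ transformers. Thus $GB2^B\ge2^{sw}$. Since $\log G=o(s)$, this gives $B=\Omega(sw)$. Since $p=\Theta(w)$, we conclude that $m=\Omega(s)$. ∎

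### C.2 Proof of Theorem 4.3

*Proof.* Suppose that $L\le R$. Then $\log G=o(s)$. We may assume that no procedure repeats a query. Let $n=\lfloor N/s\rfloor$ and $A=\lfloor n/100\rfloor$, so that $sA=\Theta(N)$.

**The hard protocol.** Draw the following data independently and uniformly.

- $S_0$ is the input.
- For $1\le r<R$, $S_r$ consists of permutations $\pi_{r,1},\dots,\pi_{r,s}$ of $[n]$ and words $z_{r,j,c}$ for $(j,c)\in[n]\times[s]$.
- $S_R$ consists of a machine $i^*\in[n]$ and a word $\zeta$.

In round $r<R$, the *true outbox* of machine $j\in[n]$ sends $z_{r,j,c}$ to $\pi_{r,c}(j)$ for each $c$. Words with the same recipient are joined into one message in order of $c$. In round $R$, the true outbox of $i^*$ sends $\zeta$ to machine 1, and the other true outboxes are empty.

Let $I_{r,i}$ be the resulting *true inbox* of machine $i\in[n]$ in round $r\in[R]$. It is determined by $S_{r-1}$ and contains exactly $s$ words. Given the permutations, the words of all true inboxes are independent and uniform.

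Define $\mathrm{Local}_{r,i}(I)$ to be the true outbox if $i\in[n]$ and $I=I_{r,i}$, and to be empty otherwise. On any input, the messages sent are a subset of the true messages. This is therefore a valid protocol. On input $S_0$ it outputs $\zeta$. Call a query $(r,i,I_{r,i})$ a *hit in round $r$*.

**The truncated run.** Let $O_\ell$ be the oracle that answers queries about rounds $r\le\ell$ correctly and returns the empty outbox for later rounds. It depends only on $S_0,\dots,S_\ell$.

Write $X^\ell$ for the states after $\ell$ layers. In the *truncated run* on input $S_0$, every procedure applied to $X^\ell$ uses $O_\ell$. We call these the procedures of *stage $\ell$*. Round head outputs to the nearest grid point by a fixed rule, and clip states to the grid's range if necessary. For $\ell\ge1$, the states $X^\ell$ then depend only on $S_0,\dots,S_{\ell-1}$.

**Claim 1.** *With probability $1-o(1)$, no procedure of any stage $\ell$, started from any state and run with $O_\ell$, makes $A$ hits in a single round $r\le\ell$.*

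Fix a procedure and a state, and condition on all permutations and on $S_R$. In this claim, count only hits in rounds at most $\ell$. If the claim fails for this procedure and state, stop the run when some round first has $A$ hits. Let $J\subseteq[t]$ be the positions of the hits in the query sequence up to that point. Since $|J|\le RA$, there are at most $(t+1)^{RA}$ possibilities for $J$.

Fix $J$, and consider the following experiment. Run the procedure, answering each query outside $J$ with the empty outbox. At a query in $J$ that names $(r,i)$, first reveal the words of $I_{r,i}$ that have not yet been revealed, and call each of them a *guess*. Stop if the query is not a new hit. Otherwise, reveal and return the true outbox. If the real run fails the claim with position set $J$, then this experiment reproduces it and every guess agrees with its query.

Each guess is uniform given everything revealed before it. It therefore agrees with its query with conditional probability at most $2^{-w}$.

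Let $a_r$ be the number of hits in round $r$, with $a_0=0$, and suppose that $a_{r^*}=A$. The hits in round $r$ involve $sa_r$ distinct word positions. Such a position can have been revealed earlier only in an outbox of round $r-1$, and these outboxes account for at most $sa_{r-1}$ positions. The number of guesses is thus at least
$$
\sum_{r=1}^{r^*}s(a_r-a_{r-1})=sA.
$$
The probability of failure with this $J$ is consequently at most $2^{-wsA}$. A union bound over procedures, states, and sets $J$ gives
$$
G\cdot2^B\cdot(t+1)^{RA}\cdot2^{-wsA}=o(1),
$$
because $B=o(N\log N)$, $RA\log(t+1)=o(N)$, and $wsA=\Theta(N\log N)$. This proves Claim 1.

**Claim 2.** *With probability $1-o(1)$, no procedure of any stage $\ell$ makes a hit in a round $r>\ell$ during the truncated run.*

A procedure of stage 0 sees at most one input word and learns nothing from $O_0$. Each of its queries is a hit with probability at most $2^{-w(s-1)}\le2^{-ws/2}$. For stage $R$ there is nothing to prove.

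Now fix a procedure of stage $\ell$ with $1\le\ell<R$, and condition on $S_0,\dots,S_{\ell-1}$. This fixes its state, the oracle for earlier rounds, and the true inboxes of round $\ell$. Stop the procedure if it makes $A$ hits in round $\ell$. Under the event of Claim 1, this stop never occurs.

At each earlier hit $(\ell,j,I_{\ell,j})$, reveal $\pi_{\ell,c}(j)$ and $z_{\ell,j,c}$ for all $c\in[s]$. At most $sA$ permutation values are revealed. Each equals a fixed $i\in[n]$ with conditional probability at most $1/(n-A)\le1/(99A)$. The probability that at least $h=\lceil s/2\rceil$ of them equal $i$ is at most
$$
\binom{sA}{h}(99A)^{-h}\le\Big(\frac{2e}{99}\Big)^h\le2^{-2s}.
$$

Except with probability $n2^{-2s}$, every true inbox of round $\ell+1$ therefore has at least $s/2$ unrevealed words. The inboxes of later rounds are entirely unrevealed. Given all permutations and the revealed words, the queries are determined and the unrevealed words remain uniform. Each query is then a hit in a round after $\ell$ with probability at most $2^{-ws/2}$.

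The total failure probability is at most that of Claim 1 plus
$$
G\big(n2^{-2s}+t2^{-ws/2}\big)=o(1).
$$
This proves Claim 2.

**The output.** Under the event of Claim 2, every oracle answer in the truncated run is correct. By induction on layers, the truncated run is then a true run of the transformer, and token 1 outputs $\zeta$. This happens with probability $1-o(1)$.

On the other hand, condition on $S_0,\dots,S_{R-1}$. Since $L\le R$, this fixes $X^L$. If $L<R$, it also fixes $O_L$, so the truncated output equals $\zeta$ with probability at most $2^{-w}$.

If $L=R$, run $\psi_1$ on $X^L_1$ with $O_{R-1}$ in place of $O_R$. Let $y$ be its output, and let $U$ contain the first $A$ machines that it hits in round $R$, or all of them if there are fewer. Both $y$ and $U$ are independent of $S_R$. If $i^*\notin U$, the run with $O_R$ agrees with this one until it either finishes or makes $A$ hits in round $R$. The event of Claim 1 excludes the second case. Hence the truncated output equals $\zeta$ with probability at most
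$$
\Pr[i^*\in U]+\Pr[y=\zeta]+o(1)\le\frac1{100}+2^{-w}+o(1).
$$
Both cases contradict the probability $1-o(1)$ found above. Therefore $L\ge R+1$. ∎
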